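\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{The Optimal Number of Lower-level Solves for Nonconvex-concave Multi-task Saddle Point Problems with Bilevel Structure}
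\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study saddle point problems in which an adversary weighs $T$ smooth nonconvex task losses, each defined through its own lower-level problem. We ask how many lower-level problems must be solved to find a game-stationary pair with primal residual $\eps$ and dual gap $\delta$. Up to logarithmic factors, the dimension-free answer is $\sqrt T\eps^{-2}+T\eps^{-4/3}\delta^{-1/3}$, which equals $\sqrt T\eps^{-2}+T\eps^{-5/3}$ when $\delta=\eps$. (i) The upper bound holds for every convex uncertainty set and every convex penalty on the weights, and needs no bound on the hypergradients. (ii) The lower bound holds for all randomized algorithms and already for worst-task learning. Its proof must rule out every nearly optimal reweighting of the tasks, and does so by embedding a fixed-point obstruction in a smooth objective. Thus robustness costs essentially no more than averaging up to $T\approx\eps^{-2/3}$ tasks, and polynomially more beyond that threshold.
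\end{abstract}

\section{Introduction}
Many learning models share a parameter among $T$ tasks, fit the remaining parameters of each task separately, and let an adversary weigh the resulting losses. This gives a saddle point problem with bilevel structure (SPB) of the form
\begin{align}\label{eq:main}
&\min_{x\in\cX}\max_{y\in\cY}\ \cL(x,y)\triangleq\sum_{i=1}^T y_if_i(x)-h(y),\qquad f_i(x)\triangleq\Phi_i(x,\theta_i^*(x)),\\
&\text{s.t.}\quad\theta_i^*(x)=\argmin_\theta g_i(x,\theta),\qquad i=1,\dots,T.\nonumber
\end{align}
Here $\cY$ is the probability simplex, $g_i(x,\cdot)$ is strongly convex, and $h$ is a convex penalty that may encode an uncertainty set. Evaluating $f_i$ means retraining task $i$. We determine how many such retrainings are necessary and sufficient to reach a stationary solution.

\subsection{Literature Review}
\paragraph{Saddle Point Problems.} For smooth nonconvex-concave problems, $\widetilde\cO(\eps^{-5/2})$ gradient evaluations suffice for game stationarity \cite{LJJ}; see \cite{PZL,ZXS} for recent optimality results. In \eqref{eq:main}, each such evaluation involves all tasks. Given all $T$ gradients separately, the prox-linear method \cite{DP} needs $\cO(\eps^{-2})$ passes. To our knowledge, its $\cO(T\eps^{-2})$ task evaluations were the best bound available under our assumptions.

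\paragraph{Average and Maximal Losses.} For the average of $T$ smooth losses, recursive variance reduction \cite{SARAH,SPIDER} achieves $\cO(T+\sqrt T\eps^{-2})$ evaluations. Peng, Tang and Jia \cite{PTJ} proved this optimal under individual smoothness. Zhou \cite{Zhou} treats finite-sum nonconvex-strongly-concave problems. The closest work is that of Carmon, Jambulapati, Jin and Sidford \cite{CJJS}, who showed that minimizing the maximum of many \emph{convex} Lipschitz losses takes $\widetilde\Theta(\eps^{-2/3})$ passes. We borrow their idea of working in a small ball and sampling from weights computed at its center.

\paragraph{Saddle Point Problems with Bilevel Structure.} Gu, Lu, Ram and Weng \cite{Gu} studied \eqref{eq:main} with $h=0$, and Hu, Zhong and Yang \cite{Hu} studied a strongly concave multi-block model. Our starting point is the work of Ahmadi and Yazdandoost Hamedani \cite{AY}, who allow general concave upper levels. For their gap functions, their single-loop methods take between $\cO(\eps^{-3})$ and $\cO(\eps^{-5})$ iterations. On their main application \eqref{eq:main}, each iteration updates all $T$ lower-level variables.

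\subsection{Contribution}
Let $L$ be the smoothness constant of the losses, $\Delta$ the initial suboptimality, and
\begin{equation}\label{eq:rate}
\mathfrak Q\triangleq\frac{\sqrt T\,L\Delta}{\eps^2}+\frac{T\,L^{2/3}\Delta}{\eps^{4/3}\delta^{1/3}}.
\end{equation}
\begin{itemize}
\item For every $h$, we find a pair with primal residual $\eps$ and dual gap $\delta$ using $\cO(\mathfrak Q\log^{1/3}T)$ lower-level solves in expectation (Theorem~\ref{thm:upper}).
\item For $h=0$, every randomized algorithm needs $\widetilde\Omega(\mathfrak Q)$ solves (Theorem~\ref{thm:lower}).
\end{itemize}
The lower bound is the main result. Hardness of a smoothed value function would not imply it, because smoothing prescribes the weights, whereas game stationarity lets the algorithm choose them.

\subsection{Motivating Examples}
\textbf{Worst-task learning.} Let $g_i$ and $\Phi_i$ be the training and validation losses of task $i$. With $h=0$, problem \eqref{eq:main} minimizes the largest validation loss \cite{Gu,AY}.

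\noindent\textbf{Distributionally robust learning.} One may take $h$ to be the indicator of a divergence ball, or the $\chi^2$ penalty used in the second experiment of \cite{AY}. Our upper bound does not depend on the radius or the penalty parameter.

\section{Preliminaries}
\subsection{Assumptions and Definitions}
Unmarked norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\begin{assumption}\label{as}
We have $T\ge2$, the set $\cX$ is closed and convex, and $h:\cY\to\R\cup\{+\infty\}$ is proper, closed and convex. Each $\nabla f_i$ is $L$-Lipschitz on $\cX$. The function $F(x)\triangleq\max_{y\in\cY}\cL(x,y)$ satisfies $F(x_0)-\inf_\cX F\le\Delta$ at a given $x_0\in\cX$.
\end{assumption}

\begin{definition}
A \emph{query}, or \emph{lower-level solve}, takes an index $i$ and a point $x\in\cX$, and returns $f_i(x)$ and $\nabla f_i(x)$ exactly. An algorithm knows $\cX,h,x_0$ and the parameters. It may be randomized and adaptive, and it is charged only for queries.
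\end{definition}

\begin{definition}
A pair $(x,y)\in\cX\times\cY$ is \emph{$(\eps,\delta)$-stationary} if
\[
\dist\big(0,\nabla_x\cL(x,y)+\mathcal N_\cX(x)\big)\le\eps\qquad\text{and}\qquad F(x)-\cL(x,y)\le\delta,
\]
where $\mathcal N_\cX$ is the normal cone.
\end{definition}
The dual gap is the one used in \cite{GSH}; see also \cite{Gu}. The primal condition implies
\begin{equation}\label{eq:dir}
\ip{\nabla_x\cL(x,y),\zeta}\ge-\eps\|\zeta\|\qquad\text{for every feasible direction $\zeta$ at $x$.}
\end{equation}
In particular, the Frank--Wolfe gap is at most $\eps\operatorname{diam}\cX$. A dual normal-cone residual of $\delta/\sqrt2$ implies a dual gap of at most $\delta$, so our lower bound also applies to that form of game stationarity.

\subsection{Problem Properties}
Under the usual bilevel assumptions, $\nabla f_i$ is obtained from $\theta_i^*(x)$ and one linear system, and it is Lipschitz \cite[Lemma 2.2]{AY}. Conversely, any smooth $f_i$ arises from
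\[
\Phi_i(x,\theta)=\theta,\qquad g_i(x,\theta)=\tfrac12\theta^2-\theta f_i(x),\qquad\theta\in\R.
\]
One query then determines $g_i$, $\nabla g_i$, $\nabla^2_{\theta\theta}g_i$ and $\nabla^2_{\theta x}g_i$ at $(x,\theta)$ for every $\theta$. Our lower bound therefore also covers methods that take single lower-level steps.

Write $\Ent(y)=-\sum_iy_i\log y_i$. We use Pinsker's inequality $\KL(y\|p)\ge\frac12\|y-p\|_1^2$. We also use the three-point inequality: if $U$ is concave, $a>0$, and $p$ maximizes $U+a\Ent$ over $\cY$, then
\begin{equation}\label{eq:three}
U(y)+a\Ent(y)\le U(p)+a\Ent(p)-a\KL(y\|p)\qquad(y\in\cY).
\end{equation}

\section{Proposed Method}
Suppose $\delta\ge\eps^2\log(4T)/L$, and set
\[
m=\Big\lfloor\min\Big\{\sqrt T,\Big(\frac{L\delta}{\eps^2\log(4T)}\Big)^{1/3}\Big\}\Big\rfloor,\quad
\eta=\frac{\eps}{8L},\quad\rho=m\eta,\quad\mu=\frac{64L^2\rho^3}{\eps}=\frac{m^3\eps^2}{8L}.
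\]
We measure progress by the entropic smoothing $F_\mu(x)=\max_{y\in\cY}\{\cL(x,y)+\mu\Ent(y)\}$ of \cite{Nes}. Each epoch starts at a center $\bar x$ where all tasks have been queried. Let $\hat f$ be the linearization of $f=(f_i)_i$ at $\bar x$. The error $r=f-\hat f$ is unknown.

\textbf{Dual update.} Let $p$ attain $F_\mu(\bar x)$. With $a=1/(16m^2)$, define $\bar y=(1-a)p+(a/T)\mathbf 1$ and
\begin{equation}\label{eq:H}
H(u)=\max_{y\in\cY}\Big\{\ip{y,u}-h(y)+\mu\Ent(y)+\frac\mu2\KL(y\|\bar y)\Big\}.
\end{equation}
The objective is a concave function plus $\frac\mu2\Ent$, so its unique maximizer is $\nabla H(u)$. The last term \emph{rewards} the adversary for leaving $\bar y$. As a result, a large change in the weights will itself certify progress.

\textbf{Primal update.} We decrease the model
\[
\cM(x)=H(\hat f(x))+\bar r(x),\qquad \bar r(x)=\ip{\bar y,r(x)}.
\]
Its first term is known and convex. Its second is a finite sum with fixed weights, whose gradient we track by the recursive estimator of \cite{SARAH,SPIDER}.

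\begin{algorithm}[ht]
\caption{Task-sampling primal-dual method}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bar x=x_0$ and query all tasks there.
\LOOP
\STATE Form $\hat f,\bar y,H$ at $\bar x$. Set $x^0=\bar x$ and $G^0=0$.
\FOR{$k=0,\dots,m-1$}
\STATE $x^{k+1}\in\argmin\{H(\hat f(x))+\ip{G^k,x}+\frac\eps2\|x-x^k\|:\ x\in\cX,\ \|x-x^k\|\le\eta\}$.
\STATE If $\|x^{k+1}-x^k\|<\eta$, leave the inner loop.
\STATE Draw $i_1,\dots,i_{2m}$ independently from $\bar y$.
\STATE $G^{k+1}=G^k+\frac1{2m}\sum_{j}\big(\nabla f_{i_j}(x^{k+1})-\nabla f_{i_j}(x^k)\big)$.
\ENDFOR
\STATE Let $x$ be the last iterate and $y=\nabla H(\hat f(x))$. Query all tasks at $x$.
\STATE If $(x,y)$ is $(\eps,\delta)$-stationary, return it. Otherwise, if $F_\mu(x)<F_\mu(\bar x)$, set $\bar x=x$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Proposed Method}
\begin{lemma}\label{lem:model}
Let $x\in\cX$ with $\|x-\bar x\|\le\rho$, and let $y=\nabla H(\hat f(x))$. Then

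\noindent\textbf{(I)} $\cM(\bar x)\le F_\mu(\bar x)+\eps\rho/16$;

\noindent\textbf{(II)} $F_\mu(x)\le\cM(x)-\frac\mu{16}\|y-\bar y\|_1^2+\eps\rho/128$;

\noindent\textbf{(III)} $F(x)-\cL(x,y)\le\delta$.
\end{lemma}
\begin{proof}
(I) We have $\KL(\cdot\|\bar y)\le\KL(\cdot\|p)+2a$. By \eqref{eq:three}, $H(f(\bar x))\le F_\mu(\bar x)+\mu a$, and $\mu a=\eps\rho/16$.

(II) Let $p'$ attain $F_\mu(x)$, and put $d_1=\|p'-y\|_1$ and $d_2=\|p'-\bar y\|_1$. Note that $\|r(x)\|_\infty\le L\rho^2/2$. Applying \eqref{eq:three} to \eqref{eq:H} gives
\begin{align*}
F_\mu(x)&\le H(\hat f(x))-\tfrac\mu2\KL(p'\|y)-\tfrac\mu2\KL(p'\|\bar y)+\ip{p',r(x)}\\
&\le\cM(x)-\tfrac\mu4(d_1^2+d_2^2)+\tfrac{L\rho^2}2d_2
\le\cM(x)-\tfrac\mu8(d_1^2+d_2^2)+\tfrac{L^2\rho^4}{2\mu}.
\end{align*}
Now use $d_1^2+d_2^2\ge\frac12\|y-\bar y\|_1^2$ and the value of $\mu$.

(III) The last two terms of \eqref{eq:H} sum to a number in $[0,\mu\log(T/a)]$. Hence the gap is at most $2\mu\log(4T)+L\rho^2\le\delta$.
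\end{proof}

\begin{lemma}\label{lem:epoch}
Conditionally on the past, with probability at least $1/2$ an epoch either returns a pair or decreases $F_\mu(\bar x)$ by at least $\eps\rho/8$.
\end{lemma}
\begin{proof}
The errors $G^k-\nabla\bar r(x^k)$ form a martingale starting at zero. Its increments have second moment at most $L^2\eta^2/(2m)$. By Doob's inequality, all errors have norm at most $L\eta=\eps/8$ with probability at least $1/2$. Assume this event.

A step of length $s\le\eta$ changes $\cM$ by at most $-\eps s/2+\eps s/8+Ls^2/2\le-\eps s/4$. If all $m$ steps have length $\eta$, then $\cM$ decreases by at least $\eps\rho/4$.

Otherwise the ball constraint is inactive in the last step, so
\[
\dist\Big(0,\sum_iy_i\nabla f_i(\bar x)+G^k+\mathcal N_\cX(x)\Big)\le\eps/2.
\]
Moreover $\|G^k-\nabla\bar r(x)\|\le\eps/4$ and
\[
\nabla_x\cL(x,y)=\sum_iy_i\nabla f_i(\bar x)+\nabla\bar r(x)+\sum_i(y_i-\bar y_i)\nabla r_i(x).
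\]
The primal residual is therefore at most $3\eps/4+L\rho\|y-\bar y\|_1$. By (III), either the pair is returned or $\|y-\bar y\|_1>\eps/(4L\rho)$. In the latter case $\frac\mu{16}\|y-\bar y\|_1^2\ge\eps\rho/4$.

Thus, unless the pair is returned, (I) and (II) give
$F_\mu(x)\le F_\mu(\bar x)-\eps\rho(\frac14-\frac1{16}-\frac1{128})$.
\end{proof}

\section{Analysis of the Hard Instances}\label{sec:hard}
In this section $h=0$, and the notation of Algorithm~\ref{alg} is no longer in force.

We first describe the idea. As in \cite{CDHS}, the algorithm must discover $J$ hidden directions in order. To unlock the next one, it must find a vector $z$ correlated with a hidden sign vector $a$, of which each task holds one entry. Stationarity will force the weights to encode $z$. The difficulty is that the dual tolerance allows $z$ to be long, and a long vector can be correlated with $a$ after reading few entries.

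We prevent this by attaching an independent sign vector to each point of a fine lattice. Moving $z$ far then makes the entries already read useless. This requires a smooth objective that selects a lattice point near the current position. The next two lemmas provide the means, and are proved in the Appendix.

\subsection{Selecting a Lattice Point}
\begin{lemma}\label{lem:select}
For integers $d,Q'\ge2$, there are random smooth functions $\beta_v:\R^d\to[0,1]$, indexed by $v\in d^{-1/2}\mathbb Z^d$, with the following properties.
\begin{enumerate}
\item[(a)] At each $w$, at most two of them are \emph{present}, meaning not identically zero near $w$. If $\beta_v$ is present at $w$, then $\|v-w\|\le1$.
\item[(b)] Their first and second derivatives are bounded by $\exp(C\log^2(dQ'))$.
\item[(c)] Suppose a procedure chooses $Q'$ points adaptively, learning the germs of all $\beta_v$ at each. With probability at least $19/20$, we have $\max_v\beta_v=1$ at all these points.
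\end{enumerate}
\end{lemma}

These functions are too steep to use directly. We will evaluate them on a \emph{register} that stores the position at high magnification.

\begin{lemma}\label{lem:tube}
Let $d,n\ge1$ be integers and fix a ball in $\R^d$. There are a flat torus containing the ball isometrically, and a smooth family of maps $\Psi_\sigma$, $\sigma\in[0,n]$, from the torus to the unit sphere of a finite-dimensional space $\mathcal H$, with the following properties. Put $\varrho(\sigma,\xi)=\min_w\|\xi-\Psi_\sigma(w)\|$. The constants $c_0\in(0,1)$ and $C$ are absolute.
\begin{enumerate}
\item[(a)] The first two derivatives of $\Psi_0$ are bounded by $C$, and $\|\Psi_0(w)-\Psi_0(w')\|\ge C^{-1}\min\{1,\dist(w,w')\}$.
\item[(b)] On $\{\varrho<c_0\}$ the minimizer $\hat w(\sigma,\xi)$ is unique. There the first two derivatives of $\varrho^2$ are bounded by $C$, and those of $\hat w$ by $C2^{-\sigma}$.
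\item[(c)] On the same set, any $C^1$ function $\gamma$ of $(\varrho^2,\hat w)$ satisfies $|\partial_\sigma\gamma|\le C\|\nabla_\xi\gamma\|$.
\end{enumerate}
\end{lemma}

\subsection{Construction}
Fix a smooth nondecreasing $\Gamma$ with $\Gamma=0$ on $(-\infty,\frac18]$, $\Gamma=1$ on $[\frac78,\infty)$, and $\Gamma'\ge1$ on $[\frac14,\frac34]$. Being nonnegative with bounded second derivative, it satisfies $(\Gamma')^2\le C\Gamma$. Put
\[
\psi(t)=\int_0^t\Gamma(s-1)\,ds,\qquad\psi_0(t)=\int_0^t\min\{s,1\}\,ds.
\]
Then $\psi$ is convex, vanishes on $(-\infty,\frac98]$, and has slope one on $[2,\infty)$. Also $\psi(t)\ge t-2$.

We choose absolute constants in the following order: $A$ large, $\nu$ small, $D$ large, and $c_1$ small. Let $N,J,R$ be positive integers and let $\ell\ge2+\log(NJ)$. For a sufficiently large absolute constant $C_1$, we set and require
\begin{equation}\label{eq:par}
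n=\lceil C_1\ell^2\rceil,\qquad R\ge n^2,\qquad N\ge C_1\ell R^2,\qquad M=\lfloor R^2/512\rfloor,\qquad\eps_0=c_1/n.
\end{equation}

\paragraph{Variables.} A point is $x=(z,q,S,\xi,t)$, and $\cX$ is defined by the following constraints.
\begin{itemize}
\item We have $z\in\R^N$ with $\|z\|\le4R$, and $q_1,\dots,q_J\in\R^{(NJ)^2}$ with $\|q_j\|\le8D$. The \emph{position} is $w=(z,q)/D\in\R^d$. Its norm is at most $B=4R+8\sqrt J$.
\item The \emph{clock} is $S\in\R$. The \emph{registers} are $\xi_1,\dots,\xi_M\in\mathcal H$ with $\|\xi_l\|\le2$. Here Lemma~\ref{lem:tube} is applied to the ball of radius $B+4$.
\item The vector $t\ge0$ satisfies $\|t\|\le50R$. It has one coordinate for each $e=(l,v)$ with $1\le l\le M$, $v\in d^{-1/2}\mathbb Z^d$ and $\|v\|\le B+2$.
\end{itemize}

\paragraph{Hidden data.} Draw $(\beta_v)$ from Lemma~\ref{lem:select} with $Q'=MNJ$. By \eqref{eq:par}, its first two derivatives are at most $2^n$. Independently draw uniform sign vectors $a_e\in\R^N$ and $u_j\in\R^{(NJ)^2}$, scaled to unit length. Put $p_j=\ip{u_j,q_j}$.

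Split $v=(v_z,v_1,\dots,v_J)$ into the same blocks as $w$. Its \emph{stage} $j(v)$ is the least $j$ with $\ip{u_j,v_j}\le1$, or $J$ if there is none.

\paragraph{Registers.} Register $l$ has age $s_l=(S-l)\bmod M$ and magnification $\sigma_l=n\Gamma(s_l-2)$. Write $\varrho_l=\varrho(\sigma_l,\xi_l)$ and $\hat w_l=\hat w(\sigma_l,\xi_l)$. Define
\[
\phi_l=1-\Gamma(\varrho_l/c_0),\qquad
\gamma_l=\phi_l\big(1-\Gamma(\dist(w,\hat w_l)^2)\big),\qquad
E_l=C_0\|\xi_l-\Psi_0(w)\|^2.
\]
Any product containing $\phi_l$ is zero when $\varrho_l\ge c_0$. Thus $\gamma_l>0$ means that the register holds a position within distance one of $w$.

If $\sigma_l=0$ and $\|\xi_l-\Psi_0(w)\|$ is below a small absolute constant, then $\gamma_l=1$ by Lemma~\ref{lem:tube}(a). We can therefore fix an absolute $C_0$ such that
\begin{equation}\label{eq:dom}
1-\gamma_l\le E_l\qquad\text{when }\sigma_l=0.
\end{equation}
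Let
\begin{gather*}
V_l=\Gamma(s_l)\big(1-\Gamma(s_l-1)\big)E_l+\Gamma(s_l-1)\Big(1-\Gamma\big(\tfrac{s_l-4}2\big)\Big)(1-\gamma_l),\\
\omega(s)=\Gamma(s-3)\Big(1-\Gamma\big(\tfrac{s-6}{M-6}\big)\Big),\qquad
\chi(s)=\Gamma(s-3)\big(1-\Gamma(s-6)\big).
\end{gather*}
A register is loaded at ages $[0,2]$ and magnified at ages $[2,3]$. At ages $[4,6]$ its penalty is removed, so an inaccurate register pushes the clock forward.

\paragraph{Tasks.} With sums over $e=(l,v)$, define
\begin{align*}
W&=\sum_e\chi(s_l)\,\gamma_l\,\beta_v(\hat w_l)\,\Gamma(2\ip{a_e,z})\,\Gamma\Big(\frac{p_{j(v)}+4}8\Big),\qquad r=\sum_e\psi(t_e)a_e,\\
b&=\tfrac12\|z\|^2+\sum_j\big(\psi(-p_j)-\psi(p_j)\big)
+\sum_e\big(\psi_0(t_e)-4\omega(s_l)\phi_l\beta_v(\hat w_l)t_e\big)+A\sum_lV_l-\nu W.
\end{align*}
The $2N$ task losses are
\[
f_{i,\pm}(x)=b(x)\pm R\sqrt N\,(r-z)_i,\qquad i=1,\dots,N.
\]
Writing $\lambda_i=R\sqrt N(y_{i,+}-y_{i,-})$, we have
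\begin{equation}\label{eq:LF}
\cL(x,y)=b+\ip{\lambda,r-z},\qquad F(x)=b+R\sqrt N\|r-z\|_\infty\ge b+R\|r-z\|.
\end{equation}

Let $I$ be the set of $(l,v)$ for which $s_l\ge3$, $\varrho_l<c_0$, and $\beta_v$ is present at $\hat w_l$. Then $|I|\le2M$ and $\|t_I\|_1\le CR^2$. Call $e$ \emph{exposed} at $x$ if $e\in I$ or $t_e>1$. At most $CR^2$ indices are exposed, and the losses near $x$ involve $a_e$ only for exposed $e$.

\begin{lemma}\label{lem:smooth}
On $\cX$, each loss has a $CR$-Lipschitz gradient of norm at most $C(R\sqrt N+\sqrt J)$. Moreover $F(0)-\inf_\cX F\le C(J+R^2)$.
\end{lemma}
\begin{proof}
All terms involving register $l$ vanish near ages $0$ and $M$, so reduction modulo $M$ preserves smoothness. Near any point, only $\cO(1)$ of the $V_l$ are nonzero. Their first two derivatives are $\cO(n^2)=\cO(R)$.

The factor $\phi_l\beta_v(\hat w_l)$ is used only when $\sigma_l=n$. By Lemma~\ref{lem:tube}(b), its first two derivatives are then $\cO(1)$. So are those of $W$, which locally has $\cO(1)$ nonzero terms.

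The sum containing $\omega$ locally has at most two terms per register, and different registers share only the variable $S$. Since $\|t\|\le50R$ and $\sum_l(|\omega'(s_l)|+|\omega''(s_l)|)\le C$, its first two derivatives are $\cO(R)$. The remaining terms of $b$ are block separable, with curvature $\cO(1)$ and gradient $\cO(R+\sqrt J)$.

The function $R\sqrt N(r-z)_i$ has a diagonal Hessian of norm $\cO(R)$ and gradient $\cO(R^2+R\sqrt N)$. Finally, $F(0)\le C$ and $F\ge b\ge-8DJ-4\|t_I\|_1-C$.
\end{proof}

\subsection{Absence of Stationary Pairs}
Call $x\in\cX$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $\max_v\beta_v(\hat w_l)=1$ whenever $s_l\ge3$ and $\gamma_l>0$.
\item[(R2)] $\frac12\|\zeta\|\le\|\sum_e\zeta_ea_e\|\le\frac32\|\zeta\|$ for every $\zeta$ supported on at most $256R^2$ exposed indices.
\item[(R3)] $p_J\le1$.
\end{enumerate}

\begin{lemma}\label{lem:nostat}
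If $x$ is regular, then $(x,y)$ is not $(\eps_0,R^2)$-stationary for any $y\in\cY$.
\end{lemma}
\begin{proof}
Suppose it is. We use \eqref{eq:dir} repeatedly. In this proof, $C$ does not depend on $A,\nu,D$. The $z$-gradient of $A\sum_lV_l-\nu W$ has norm at most $C(A/D+\nu)\le1/8$. The feasible direction $-z$ therefore gives
\begin{equation}\label{eq:z}
\ip{\lambda,z}\ge\|z\|^2-\|z\|/4.
\end{equation}

\emph{Step 1: the constraint on $z$ is inactive.} Let $\tau_e=\psi(t_e)$. Put $\zeta_e=\tau_e/\psi'(t_e)$ if $\tau_e>0$, and $\zeta_e=0$ otherwise. Convexity gives $\tau\le\zeta\le t$, so $-\zeta$ is a feasible direction for $t$. Since $\psi_0'(t_e)=1$ on its support,
\[
\ip{\lambda,r}+\tfrac12\|\tau\|_1\le4\|t_I\|_1.
\]
By \eqref{eq:LF}, the dual gap condition gives $R\|r-z\|-\ip{\lambda,r}+\ip{\lambda,z}\le R^2$. Set $Z=R\|r\|+\frac12\|\tau\|_1$. Adding the last two inequalities and using \eqref{eq:z} yields
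\begin{equation}\label{eq:Z}
Z+\tfrac12\|z\|^2\le2R^2+4\|t_I\|_1.
\end{equation}
As in \cite{CRT}, split $\tau$ into blocks of $256R^2$ coordinates in decreasing order. The norms of all blocks after the first sum to at most $\|\tau\|_1/(16R)$. Applying (R2) to each block gives
\[
\|\tau\|\le2\|r\|+4\|\tau\|_1/(16R)\le2Z/R.
\]
Hence $4\|t_I\|_1\le4\sqrt{2M}\|\tau\|+16M\le Z/2+R^2$. Now \eqref{eq:Z} gives $Z+\|z\|^2\le6R^2$, so $\|z\|\le3R$ and $\|\tau\|\le12R$. All directions in $z$ are thus feasible, and
\begin{equation}\label{eq:lam}
\|\lambda-z\|\le1/4.
\end{equation}

\emph{Step 2: the norm constraint on $t$ is inactive.} If $e\notin I$ and $t_e>1$, decreasing $t_e$ gives $1+\psi'(t_e)\ip{\lambda,a_e}\le\eps_0$. Hence $|\ip{\lambda,a_e}|\ge1/2$. There are fewer than $256R^2$ such indices, since otherwise (R2) would give $8R\le\frac32\|\lambda\|\le6R$.

On the indices $e\notin I$ with $t_e\le1$, the partial derivative of $\cL$ is $t_e$. This part of $t$ therefore has norm at most $\eps_0$. On the other indices we use $t_e\le\tau_e+2$, and obtain
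\[
\|t\|\le12R+2\sqrt{256R^2+2M}+\eps_0<50R.
\]

\emph{Step 3: some register is accurate.} We bound the contributions to $\partial_S\cL$ from above.
\begin{itemize}
\item At ages $[0,1]$, moving $\xi_l$ toward $\Psi_0(w)$ gives $2AC_0\Gamma(s_l)\|\xi_l-\Psi_0(w)\|\le\eps_0$. Since $(\Gamma')^2\le C\Gamma$, the contribution $A\Gamma'(s_l)E_l$ is at most $C\sqrt{A\eps_0}\le C$.
\item At ages $[1,2]$, we have $\partial_SV_l\le0$ by \eqref{eq:dom}.
\item At ages $[2,3]$, the register enters $b$ only through $A(1-\gamma_l)$. This is locally constant unless $\varrho_l<c_0$. In that case $\|\xi_l\|<2$, so $A\|\nabla_{\xi_l}\gamma_l\|\le\eps_0$. By Lemma~\ref{lem:tube}(c), the contribution is at most $Cn\eps_0\le C$.
\item At later ages, $\partial_SV_l\le0$. Some register $l^*$ has age in $[4.5,5.5]$, and $\partial_SV_{l^*}\le-\frac12(1-\gamma_{l^*})$.
\item Since $\omega'\ge-C/M$, the terms containing $\omega$ contribute at most $C\|t_I\|_1/M\le C$. The term $-\nu W$ contributes at most $C$.
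\end{itemize}
Therefore $-\eps_0\le\partial_S\cL\le C-\frac A2(1-\gamma_{l^*})$. For $A$ large enough, $\phi_{l^*}\ge\gamma_{l^*}\ge1/2$.

\emph{Step 4: a descent direction exists.} By (R1), choose $v$ with $\beta_v(\hat w_{l^*})=1$. Then $\|v-w\|\le2$, so $e=(l^*,v)$ is a valid index. Also $\omega(s_{l^*})=\chi(s_{l^*})=1$. By Step 2 we may increase $t_e$, which gives
\[
-\eps_0\le1-2+\psi'(t_e)\ip{\lambda,a_e}.
\]
Thus $\ip{\lambda,a_e}\ge3/4$. By \eqref{eq:lam}, $\ip{a_e,z}\ge1/2$ and $\Gamma(2\ip{a_e,z})=1$.

Let $j=j(v)$. The definition of the stage, together with $\|v-w\|\le2$ and (R3), gives $p_j\le3D$. Move $q_j$ toward $8Du_j$ at unit speed. Then $p_j$ increases at rate at least $1/4$.

All terms of $b$ that depend explicitly on $p_j$ are nonincreasing in it. If $|p_j|\ge2$, then $\psi(-p_j)-\psi(p_j)$ has slope $-1$. Otherwise the $e$-th term of $-\nu W$ has slope at most $-\nu/16$. The dependence of $b$ on $q_j$ through $w$ contributes at most $CA/D$. The directional derivative is thus at most $-\nu/64+CA/D<-\eps_0$, contradicting \eqref{eq:dir}.
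\end{proof}

\subsection{Information Revealed by the Queries}
\begin{lemma}\label{lem:info}
There is an absolute $\alpha\in(0,1)$ such that any algorithm making fewer than $Q=J\lfloor\alpha N\rfloor$ queries outputs a regular point with probability at least $4/5$.
\end{lemma}
\begin{proof}
Fix the randomness of the algorithm. We may assume it makes exactly $Q$ queries, the last at its output. These inspect $(\beta_v)$ at no more than $MQ$ points. By Lemma~\ref{lem:select}(c), (R1) fails with probability at most $1/20$.

At most $P=CR^2Q$ indices are ever exposed, and $\log P=\cO(\ell)$. Listed in order of first exposure, their vectors $a_e$ are independent uniform sign vectors. An $N\times P$ matrix with such columns satisfies the inequalities in (R2) for all $s$-sparse vectors with probability at least $19/20$, provided $N\ge Cs\log(2P)$ \cite[Theorem 5.2]{BDDW}. By \eqref{eq:par}, (R2) fails with probability at most $1/20$.

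For (R3), divide the queries into $J$ consecutive blocks of equal length. During block $j$, call $e=(l,v)$ \emph{fresh} if $\ip{u_k,v_k}>1$ for all $k<j$. Consider a simulated run in which the answers in block $j$ omit
\begin{itemize}
\item the terms $\psi(-p_k)-\psi(p_k)$ with $k\ge j$, and
\item the terms of $W$ with fresh $e$.
\end{itemize}
In this run, the queries in block $j$ are independent of $u_j,\dots,u_J$. By Hoeffding's inequality and a union bound, with probability at least $19/20$ every query in every block $j$ satisfies
\begin{equation}\label{eq:hide}
|p_k|\le1\quad\text{and}\quad\ip{u_k,v_k}\le1\qquad\text{for all $k\ge j$ and all exposed $(l,v)$.}
\end{equation}
On this event, an index that is fresh in block $j$ was not exposed in an earlier block.

Consider a query in block $j$ and a fresh exposed $e=(l,v)$ with $\|w-v\|\le2$ that was first exposed in this block. Previous answers depend on at most $\alpha N$ coordinates of $a_e$, namely those of the tasks queried in this block. Write
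\[
\ip{a_e,z}=\ip{a_e,Dv_z}+\ip{a_e,z-Dv_z},\qquad \|Dv_z\|\le4R+2D,\quad\|z-Dv_z\|\le2D.
\]
Apply Hoeffding's inequality to the first term at the first exposure of $e$. Apply it also to the unread coordinates of the second term, conditionally on the past. The coordinates already read contribute at most $2D\sqrt\alpha$. With probability at least $19/20$, all such queries and indices satisfy
\[
\ip{a_e,z}\le2D\sqrt\alpha+C(R+D)\sqrt{\ell/N}<1/16,
\]
provided $\alpha$ is small and $C_1$ is large.

On these two events, every omitted term vanishes near every query. By induction, the simulated and real runs coincide. Then \eqref{eq:hide} gives (R3) at the output.
\end{proof}

\subsection{The Case of Few Tasks}
When $N<C_1\ell R^2$, we force the weights to be nearly uniform. The following is a game-stationarity version of the finite-sum lower bound of \cite{PTJ}.

\begin{lemma}\label{lem:few}
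If $L\Delta/\eps^2\ge C\sqrt T$, then for every $\delta$, finding an $(\eps,\delta)$-stationary pair with probability $1/2$ requires $c\sqrt TL\Delta/\eps^2$ queries in the worst case.
\end{lemma}
\begin{proof}
Take variables $z\in\R^T$ with $\sum_iz_i=0$, and $q_{j,i}$ in unit balls for $j\le J$, $i\le T$. Let $u_{j,i}$ be independent uniform unit vectors. Put $p_0=1$, $p_j=\frac1T\sum_i\ip{u_{j,i},q_{j,i}}$, and
\[
f_i=z_i-\sum_{j=1}^J\Gamma(2p_{j-1})\big(1+\ip{u_{j,i},q_{j,i}}\big).
\]
The Hessian is block tridiagonal and $\|\nabla p_j\|\le T^{-1/2}$, so the smoothness constant is $C/\sqrt T$. Also $F(0)-\inf F\le2J$.

Suppose that $p_J<1/2$ and that the primal residual is at most $1/(16\sqrt T)$. Its $z$-block gives $\|y-\mathbf1/T\|_1\le1/16$. Let $j$ be the first index with $p_j<1/2$. The feasible direction $(u_{j,i}-q_{j,i})_i$ has norm at most $2\sqrt T$ and increases $p_j$. The derivative of $\cL$ along it is at most
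\[
-\sum_iy_i\big(1-\ip{u_{j,i},q_{j,i}}\big)\le-\tfrac12+\tfrac18,
\]
contradicting \eqref{eq:dir}.

Divide the queries, including the output, into $J$ blocks of length $\lceil T/32\rceil$. Simulate block $j$ by keeping only the first $j$ summands of $f_i$. Before any query in that block, at most $T/32$ of the $u_{j,i}$ have been revealed, and none with a larger first index. Take the dimension sufficiently large. Then, with probability at least $4/5$, we have $p_k<1/16$ for all $k\ge j$ throughout every block $j$. On this event the simulation is exact and the output is not stationary.

Rescaling the variables and the values preserves $L\Delta/\eps^2$, which here is of order $J\sqrt T$. Taking $J=\lfloor cL\Delta/(\eps^2\sqrt T)\rfloor$ proves the claim.
\end{proof}

\section{Complexity Results}
\subsection{Complexity of Algorithm~\ref{alg}}
\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{as} holds and $\eps^2\log(4T)/L\le\delta\le\Delta$. Algorithm~\ref{alg} returns an $(\eps,\delta)$-stationary pair, and its expected number of lower-level solves is
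\[
\cO\Big(\frac{\sqrt TL\Delta}{\eps^2}+\frac{TL^{2/3}\Delta\log^{1/3}T}{\eps^{4/3}\delta^{1/3}}\Big).
\]
\end{theorem}
\begin{proof}
An epoch uses at most $T+4m^2\le5T$ queries. The value $F_\mu(\bar x)$ never increases, and $F_\mu(x_0)-\inf F_\mu\le\Delta+\mu\log T\le2\Delta$. By Lemma~\ref{lem:epoch}, the expected number of epochs is $\cO(1+L\Delta/(m\eps^2))$. Note that $m\le L\Delta/\eps^2$, and substitute the value of $m$.
\end{proof}

\subsection{Optimality}
\begin{theorem}\label{thm:lower}
There is an absolute constant $k$ with the following property. Let $T\ge2$, $L\Delta\ge\eps^2$ and $\ell=2+\log(TL\Delta/\eps^2)$. Suppose $\eps^2/L\le\delta\le\Delta/\ell^k$. If a randomized algorithm finds an $(\eps,\delta)$-stationary pair with probability at least $1/2$ on every instance satisfying Assumption~\ref{as} with $h=0$, then it makes at least $\mathfrak Q/\ell^k$ queries in the worst case.
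\end{theorem}
\begin{proof}
Take $n,\eps_0$ from \eqref{eq:par}, and let
\[
N=\lfloor T/2\rfloor,\qquad R=\big\lceil\max\{n^2,(L\delta/\eps^2)^{1/3}\}\big\rceil\le2n^2(L\delta/\eps^2)^{1/3}.
\]
If $N<C_1\ell R^2$, then $\mathfrak Q\le\ell^{\cO(1)}\sqrt TL\Delta/\eps^2$. For $k$ large we also have $L\Delta/\eps^2\ge C\sqrt T$, and Lemma~\ref{lem:few} applies.

Otherwise the second term of $\mathfrak Q$ dominates. Use the main instance of Section~\ref{sec:hard}, repeating one task if $T$ is odd. Let $C_2R$, with $C_2\ge1$, bound its smoothness constant. Put
\[
\kappa=\frac{C_2R\eps}{L\eps_0},\qquad\upsilon=\frac{\kappa\eps}{\eps_0},
\]
and replace each loss by $\upsilon f_{i,\pm}(x/\kappa)$ on $\kappa\cX$. These losses are $L$-smooth. Since $\delta/\upsilon\le R^2$, an $(\eps,\delta)$-stationary pair for them gives an $(\eps_0,R^2)$-stationary pair for the original instance.

By Lemma~\ref{lem:smooth}, the initial suboptimality is at most $C\upsilon(J+R^2)$. Since $\upsilon R^2\le\ell^{\cO(1)}\delta$, for $k$ large we may take $J=\lfloor c\Delta/\upsilon\rfloor\ge R^2$. Then Assumption~\ref{as} holds and $\ell\ge2+\log(NJ)$.

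By Lemmas~\ref{lem:nostat} and~\ref{lem:info}, an algorithm with fewer than $J\lfloor\alpha N\rfloor$ queries fails with probability at least $4/5$ on the random instance. It therefore does so on some fixed instance. Finally,
\[
J\lfloor\alpha N\rfloor\ge\frac{cTL\Delta}{Rn^2\eps^2}\ge\mathfrak Q/\ell^{k}.\qedhere
\]
\end{proof}

\begin{corollary}
For fixed $L$ and $\Delta$, in the parameter range of both theorems, the optimal number of lower-level solves for an $(\eps,\eps)$-stationary pair is
\[
\widetilde\Theta\big(\sqrt T\eps^{-2}+T\eps^{-5/3}\big).
\]
\end{corollary}
\begin{proof}
Set $\delta=\eps$. Markov's inequality turns Theorem~\ref{thm:upper} into a bound with a fixed budget.
\end{proof}

\begin{remark}
For $\delta=\eps$, Lemma~\ref{lem:smooth} shows that the rescaled losses of the main instance have gradients of norm $\widetilde\cO(\eps^{2/3}\sqrt T+\eps^{1/6})$. The bound $T\eps^{-5/3}$ is therefore optimal even for $1$-Lipschitz losses when $\eps^{-2/3}\lesssim T\lesssim\eps^{-4/3}$, up to logarithmic factors.
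\end{remark}

\begin{remark}
The results count exact solves, and do not address the cost of one solve or of the convex subproblems in Algorithm~\ref{alg}. The lower bound concerns dimension-free guarantees. Its main instance has very large dimension, and its feasible set is unbounded in the clock variable.
\end{remark}

\section{Conclusions}
We determined, up to logarithmic factors, the number of lower-level solves needed for game stationarity in robust multi-task bilevel optimization. Worst-task learning is the hardest case among all convex penalties. It has the complexity of average-loss learning up to $T\approx(L\delta/\eps^2)^{2/3}$, and its cost is linear in $T$ beyond that point. We have not determined the exact logarithmic factors, the complexity in bounded dimension, or the effect of a Lipschitz bound when $T\gg\eps^{-4/3}$.

\appendix
\section*{Appendix}
\section{Auxiliary Lemmas}
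\subsection{Proof of Lemma~\ref{lem:select}}
A square cannot be retracted continuously onto its boundary, but the discontinuity can be hidden at the end of a long path. This idea is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}. Recursive use of planar instances in high dimension appears in \cite{GRRS}. We give a direct construction with recursion depth $\log_2d$.

We work with $\mathbb Z^d$ and rescale at the end. By padding with zeros, we may assume that $d$ is a power of two.

\emph{A planar map.} Let $m=dQ'+1$ and $\eta=c/m^3$. Let $\vartheta:[\frac14,\frac12]\to[0.4,0.6]$ be piecewise linear with $m$ pieces of equal width. Its knot values are $\vartheta_0=\frac12$ and independent uniform $\vartheta_1,\dots,\vartheta_m$. Identify $\partial[0,1]^2$ with $\R/\mathbb Z$. On $[\frac14,\frac34]^2$, define
\[
\Theta(a,b)=\min\{1,(b-\vartheta(a))_+/\eta\}\bmod1\quad(a\le\tfrac12),\qquad\Theta(a,b)=0\quad(a>\tfrac12).
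\]
This is continuous off the segment $Z=\{\frac12\}\times[\vartheta_m,\vartheta_m+\eta]$. On the boundary of the inner square it is deterministic and winds once. Choose the orientation of the identification accordingly, and fill the surrounding collar by a fixed Lipschitz homotopy to the identity. We obtain a map $\Theta:[0,1]^2\setminus Z\to\partial[0,1]^2$ that fixes the boundary and has local Lipschitz constant $\Lambda_1=\cO(m/\eta)$.

An \emph{inspection} at a point reveals, on its $\eta$-neighborhood, both $\Theta$ and the cutoff
\[
\varphi=\min\{1,(\dist(\cdot,Z)/\eta-1)_+\}.
\]
Simulate the $k$-th inspection using only the first $k$ pieces of the path, with $\Theta=0$ on the rest of the inner square and $\varphi=1$. This answer is correct unless the point lies within $4\eta$ of a later piece.

In the simulation, the point is independent of both endpoint heights of every later piece. The height of such a piece at a given abscissa has bounded density, and its slope is at most $m$. Each piece is therefore approached with probability $\cO(m\eta)$. For $c$ small, with probability at least $19/20$ all of $m-1$ adaptive inspections are simulated correctly and see only $\varphi=1$.

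\emph{Rounding.} Process the coordinates of $w$ along a balanced binary tree. We maintain that each processed block has at most one noninteger coordinate. If a merged block has two, apply $\Theta$ to their fractional parts. Otherwise leave it unchanged.

Since $\Theta$ fixes the boundary, these rules agree on common edges. Off $Z$, each level is thus continuous and expands path lengths by at most $\Lambda_1$. The result $w'$ lies on a lattice edge of a closed unit cube containing $w$.

Let $\tilde\beta_v(w)$ be $(1-\|w'-v\|_1)_+$ times the least value of $\varphi$ at the inputs of $\Theta$, where the empty minimum is one. Set $\tilde\beta_v(w)=0$ if an input lies in $Z$. In that case the first such input makes $\tilde\beta_v$ vanish on a neighborhood. Hence $\tilde\beta_v$ is globally Lipschitz with constant
\[
\Lambda=\Lambda_1^{\log_2d}(\sqrt d+1/\eta)\le\exp(C\log^2(dQ')).
\]
At most two $\tilde\beta_v(w)$ are positive, and their indices satisfy $\|v-w\|_\infty\le1$. If all the cutoffs equal one, the larger is at least $1/2$.

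\emph{Smoothing.} Convolve $\tilde\beta_v$ with a smooth product kernel supported in the ball of radius $\eta/(20\Lambda)$. The result $\bar\beta_v$ differs from $\tilde\beta_v$ by at most $1/20$. Define $\beta_v=\Gamma(2\bar\beta_v)$. It vanishes near $w$ if $\tilde\beta_v(w)=0$, and it equals one at $w$ if $\tilde\beta_v(w)\ge1/2$. This proves (a). Differentiating the convolution proves (b).

On the ball of radius $\eta/(10\Lambda)$ around $w$, every intermediate block moves by less than $\eta$. So each input of $\Theta$ either stays in the deterministic collar or stays within $\eta$ of its value at $w$. The germs at $w$ are thus determined by at most $d-1$ inspections, which proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:tube}}
Take an even integer $m$ so large that the torus $\R^d/(\pi\sqrt m\,\mathbb Z^d)$ contains the given ball isometrically. For $0\le k\le n$, let $\zeta^k\in\R^d$ have independent coordinates, each equal to $m^{-1/2}$ times a sum of $4^km$ independent signs.

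Regard $G_k(w)=\exp(\mathrm i\ip{\zeta^k,w})$ as a unit vector in the $L^2$ space of this finite probability space, with its real inner product. Then
\[
\ip{G_k(w),G_k(w')}=\prod_i\cos\Big(\frac{w_i-w_i'}{\sqrt m}\Big)^{4^km}\le e^{-4^k\dist(w,w')^2/2},\qquad (DG_k)^\top DG_k=4^kI.
\]
By the inequalities of Khintchine and H\"older, $\|D^jG_k\|\le C2^{kj}$ for $j\le3$.

Let $\mathcal H$ be the direct sum of these spaces. For $\sigma\in[k,k+1]$, define
\[
\Psi_\sigma=\cos\big(\tfrac\pi2\Gamma(\sigma-k)\big)G_k\ \oplus\ \sin\big(\tfrac\pi2\Gamma(\sigma-k)\big)G_{k+1}.
\]
Part (a) follows from the estimates for $G_0$.

For (b), use the coordinate $u=2^kw$. All derivatives of $\Psi$ in $(\sigma,u)$ up to order three are bounded by an absolute constant. The Jacobian $K=D_u\Psi$ satisfies $I\preceq K^\top K\preceq4I$. Also
\[
\|\Psi_\sigma(u)-\Psi_\sigma(u')\|^2\ge2-2e^{-\dist(u,u')^2/2}.
\]
If $\varrho<c_0$ and $c_0$ is small, all minimizers therefore lie in one ball of radius $Cc_0$. On this ball, the Hessian $\Sigma$ of $u\mapsto\frac12\|\xi-\Psi_\sigma(u)\|^2$ satisfies $\frac12I\preceq\Sigma\preceq CI$. Hence the minimizer $\hat u$ is unique. The implicit function theorem, applied to $K^\top(\xi-\Psi)=0$, bounds its first two derivatives by an absolute constant. This proves (b).

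For (c), note that $D_\xi\hat u=\Sigma^{-1}K^\top$ annihilates normal vectors, while $\nabla_\xi\varrho^2=2(\xi-\Psi)$ is normal. Let $\zeta$ be the normal component of $-\partial_\sigma\Psi$ plus the tangent vector $K(K^\top K)^{-1}\Sigma\,\partial_\sigma\hat u$. Then $\|\zeta\|\le C$ and
\[
D_\xi(\varrho^2,\hat u)[\zeta]=\partial_\sigma(\varrho^2,\hat u).
\]
The chain rule gives $\partial_\sigma\gamma=\ip{\nabla_\xi\gamma,\zeta}$, which proves (c).\qed

\end{document}
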